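# Equilibria of Plurality Voting under General Tie-breaking Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Elkind, Markakis, Obraztsova and Skowron determined the complexity of pure Nash equilibria (PNE) of Plurality voting with lazy and truth-biased voters for three tie-breaking rules, and asked about more general ones. We consider every rule that maps the set of tied candidates to a polynomial-time computable lottery over that set.

For truth-biased voters, deciding whether a PNE exists and whether a given candidate can be the sole top scorer in one are NP-complete under *every* such rule. Deciding whether he can share the top score is NP-complete under every deterministic rule.

For *regular* rules, which include all efficiently computable random priority rules, we classify the remaining problems for both voter types by two parameters of the rule. The algorithms in this classification are unconditional. The matching lower bounds assume that CNF satisfiability with unrestricted clause width has no subexponential randomized algorithm, even for infinitely many numbers of variables.

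## 1 Introduction

In a Plurality election, a single voter matters only when the leading candidates are tied or nearly tied. Strategic behavior therefore depends on how ties are broken. It also depends on what voters do when they cannot affect the result: *lazy* voters then stay at home, while *truth-biased* voters name their favorite.

Elkind, Markakis, Obraztsova and Skowron [5] studied both voter types under lexicographic, random candidate and random voter tie-breaking. They asked whether a PNE exists (ExistNE), and whether a given candidate can be the only top scorer (SingleNE) or one of several (TieNE) in a PNE. Their main hardness result is that, for truth-biased voters, all three problems are NP-complete under all three rules (Theorem 3 and Corollary 3 of [5]). For lazy voters, ExistNE and TieNE are easy under the lexicographic rule and NP-complete under the randomized ones. They proposed general tie-breaking rules as a topic for further study.

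Three examples cannot show whether a better rule would remove the hardness, or which property of a rule causes it. We address both questions for rules that depend only on the set of tied candidates and the number $m$ of candidates.

- For truth-biased voters, ExistNE and SingleNE are NP-complete under every rule, and TieNE is NP-complete under every deterministic rule (Theorem 3). The choices made in different ties need not be consistent in any way.
- For lazy voters and a regular rule, ExistNE and TieNE are in P exactly when there are only polynomially many ties in which every tied candidate can win (Theorem 2).
- For truth-biased voters and a regular rule, TieNE is in P exactly when the same condition holds and a second parameter, determined by two-way ties, is $O(\log m)$ (Theorem 4).

The "only if" parts of the last two statements assume Hypothesis (H) of Section 2.

**Related Work.** Desmedt and Elkind [3] analyzed lazy voters under uniform tie-breaking, and observed that a tied equilibrium divides the voters evenly. Obraztsova, Markakis and Thompson [9] analyzed truth-biased voters under lexicographic tie-breaking. Propositions 1 and 2 extend observations from these papers and from [5]. Later work treats iterative voting [10], other scoring rules [8] and sequential voting [4]. To our knowledge, [5] remains the strongest earlier result on the problems studied here.

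Obraztsova, Elkind and Hazon [7] showed that allowing arbitrary efficient tie-breaking can make manipulation hard. In our reductions, by contrast, the rule is given and cannot be designed. We reuse the idea of [5] of encoding Maximum $k$-Subset Intersection with sets as voters and elements as near-winners. Lemma 3 is a variant of inequalities of Talagrand [11] and of Barvinok and Samorodnitsky [1], and its proof follows the induction in [1].

## 2 Preliminaries

There are $n\ge1$ voters and a set $C=\{c_1,\dots,c_m\}$ of $m\ge2$ candidates. Voter $i$ has an injective utility function $u_i:C\to\mathbb N$, given in binary. She *supports* her top candidate $a_i$, and $\sigma(c)$ is the number of supporters of $c$.

In a ballot vector $\mathbf b$, each voter names a candidate $b_i$ or abstains. A voter who names a candidate other than $a_i$ is a *liar*, and she *returns* if she switches to $a_i$. A candidate's score is his number of votes. We write $s$ for the top score, $W$ for the *winning set* of candidates with score $s$, and $H$ for the set of candidates with score $s-1$.

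A *rule* $R$ assigns to each $m$ and each nonempty $X\subseteq C$ a lottery $R(X)$ over $X$. Its probabilities $p(c,X)$ are rational and computable in time polynomial in $m$. The outcome of the election is $R(W)$. We write $R(X)=c$ if $p(c,X)=1$, and call $c$ the *sure winner* if $R(W)=c$. We abbreviate $\{x,y,z\}$ to $xyz$, and write $x\to y$ if $x\neq y$ and $R(xy)=x$.

Voters maximize expected utility. Among ballots with equal expected utility, a lazy voter prefers abstention and a truth-biased voter prefers $a_i$. Truth-biased voters never abstain. This is the model of [5] with a sufficiently small bonus $\varepsilon$. The two settings are denoted by $\mathcal L$ and $\mathcal T$.

Fix a setting and a rule. Given the utilities, ExistNE asks whether there is a PNE. Given also a target $c$, SingleNE asks for a PNE with $W=\{c\}$, and TieNE asks for one with $c\in W$ and $|W|\ge2$. All three problems are in NP.

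**Regular Rules.** A rule is *regular* if $p(c,X)\le p(c,X')$ whenever $c\in X'\subseteq X$. This standard axiom of stochastic choice [2] holds for every rule that draws a priority order from some distribution and elects the first tied candidate. Examples are the lexicographic rule $R^L$ and the uniform rule $R^C$.

Call $X$ *open* if $p(c,X)>0$ for all $c\in X$; the empty set counts as open. Let $\phi(m)$ be the number of open sets, and put
$$D(w)=\{c: w\to c\},\qquad E(w)=\{c: D(w)\not\subseteq D(c)\},\qquad d(m)=\max_{w}|E(w)|.$$
Note that $D(w)\subseteq E(w)$ and $w\notin E(w)$.

Under a regular rule, $x\to y$ implies $p(y,X)=0$ whenever $x,y\in X$. This and the definition give the following facts.

- **(R1)** Subsets of open sets are open.
- **(R2)** $R(X)=w$ if and only if $w\in X\subseteq D(w)\cup\{w\}$.
- **(R3)** If $R(X)=w$ and $c\notin D(w)\cup\{w\}$, then $R(X\cup\{c\})$ is supported on $\{w,c\}$ and gives $c$ positive probability.
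- **(R4)** The relation $\to$ is transitive, since $x\to y\to z$ forces $R(xyz)=x$.

**Proposition 1.** *In either setting and under any rule, if a PNE has no sure winner, then $W$ is open and every voter votes for her favorite member of $W$.*

*Proof.* Let $X$ be the support of the outcome. A voter who does not vote for her favorite member of $X$ can make him the only top scorer, and gains by doing so. Hence all votes go to $X$, and $W=X$. ∎

**The Hypothesis.** For a CNF formula $\Phi$ of unrestricted clause width, let $r$ be its number of variables.

> **(H)** There is $\delta>0$ such that no randomized algorithm with running time $2^{\delta r}|\Phi|^{O(1)}$ rejects all unsatisfiable formulas and, for infinitely many $r$, accepts every satisfiable $r$-variable formula with probability at least $1/2$.

We avoid the Exponential Time Hypothesis, in view of the subexponential algorithms recently reported for bounded clause width. Kundu et al. [6] list the absence of a subexponential algorithm for unrestricted width among the hypotheses that those results do not refute. Hypothesis (H) is a stronger, randomized and infinitely-often version of it. None of our NP-completeness results uses (H).

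Longer proofs appear in the appendices.

## 3 Lazy Voters

We begin with a characterization that covers both $R^L$ and $R^C$.

**Theorem 1.** *Under a regular rule, a ballot vector is a PNE for lazy voters if and only if it has one of the following forms.*

1. *Everyone abstains, all voters support the same candidate $x$, and $R(C)=x$.*
2. *Exactly one voter votes, and she names her top candidate $x$. Moreover, $R(C)\ne x$, and $x\to y$ whenever some voter prefers $y$ to $x$.*
3. *$W$ is open, $|W|\ge2$, and every voter $i$ votes for her favorite member of $W$. She likes $R(W)$ at least as much as every other member of $W$ and, if $n=|W|$, at least as much as $R((W\setminus\{b_i\})\cup\{c\})$ for every $c\notin W$.*

*Under every rule, regular or not, the PNE with $|W|=1$ are those of form 2. Hence $(\mathcal L,R)$-SingleNE is always in P.*

*Proof.* If everyone abstains, any voter can elect her top candidate. This gives form 1.

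Suppose $W=\{x\}$. A vote for another candidate would be withdrawn, and so would a second vote for $x$. The only active voter can elect anyone, or can abstain and obtain $R(C)$. Any other voter can obtain $R(xy)$ for any $y$. This gives form 2, without using regularity.

Suppose $|W|\ge2$ and someone votes. If there were a sure winner, a voter for another member of $W$ could abstain without changing the outcome, by (R2). So Proposition 1 applies. The comparisons in form 3 cover all deviations except those that produce $R(W\setminus\{b_i\})$, and that lottery is strictly worse than $R(W)$. This is clear if $|W|=2$. Otherwise, by (R1), it is strictly worse than the voter's second favorite in $W$. ∎

**Complexity.** The open sets can be listed in time $\phi(m)\,m^{O(1)}$ by adding candidates in order of increasing index. Each determines one ballot vector of form 3 to test. This proves the first half of the next theorem.

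**Theorem 2.** *Let $R$ be regular. Then $(\mathcal L,R)$-ExistNE and $(\mathcal L,R)$-TieNE can be solved in time $\phi(m)$ times a polynomial in the input size. Assuming (H), each is in P if and only if $\phi$ is polynomially bounded.*

The lower bound has two ingredients. Consider parts $P_1,\dots,P_k$ that partition $C$, together with sets $S_1,\dots,S_g\subseteq C$. A *solution* of this system is a set that contains exactly one candidate from each part and meets every $S_j$.

**Lemma 1.** *Let $R$ be regular. Suppose that there are $k\ge3$ parts, all nonempty, and that each $S_j$ meets between $1$ and $\ell$ of them. In time polynomial in $m$, $g$ and $2^\ell$ one can construct utilities with the following properties.*

1. *Every open solution is the winning set of a PNE, in both settings.*
2. *If there is a lazy PNE, or a truth-biased PNE with $|W|\ge2$, then there is a solution.*

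We know nothing about the open sets except their number and (R1), so we encode a formula at random.

**Lemma 2.** *Let $R$ be regular and fix an integer $K\ge1$. Given $m$, $L\ge1$ and a CNF formula $\Phi$ with at most $KL$ variables, one can sample, in time polynomial in $m$, $L$ and $|\Phi|$, a system with at most $2L$ possibly empty parts and one set per clause, with the following properties.*

1. *If it has a solution, then $\Phi$ is satisfiable.*
2. *If $\Phi$ is satisfiable and $\ln\phi(m)\ge2^{2K+3}L$, then it has an open solution with probability at least $2^{-4L}m^{-2}$.*

When large open sets are available, neither randomness nor (H) is needed.

**Corollary 1.** *Let $R$ be regular. Suppose that for some $\alpha>0$ an open set of size at least $m^\alpha$ can be found in polynomial time for all large $m$. Then $(\mathcal L,R)$-ExistNE, $(\mathcal L,R)$-TieNE and $(\mathcal T,R)$-TieNE are NP-complete.*

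*Proof.* Given a 3-CNF formula with $r\ge2$ variables, find an open set of size $2r+1$ for some $m=r^{O(1)}$. Label its members with the literals and a target. The parts are the complementary pairs and the singleton target, with all remaining candidates added to the first pair. Take the clauses as the sets $S_j$ and apply Lemma 1 with $\ell=3$. ∎

## 4 Truth-biased Voters

Under a general rule, a liar may vote for a hopeless candidate merely to keep her own favorite out of a tie. The following facts limit such behavior.

**Proposition 2.** *Consider a truth-biased PNE with sure winner $x$.*

- *(a) Every voter who prefers some $y\in W$ to $x$ votes for $y$. All supporters of members of $W$ are truthful.*
- *(b) If a liar $i$ returns, some candidate outside $\{x,a_i\}$ wins with positive probability.*
- *(c) If $|W|=1$ or $R$ is regular, every liar votes for $x$.*
- *(d) If $W=\{x,y\}$, no liar votes for $y$, and every liar $i$ with $a_i\notin H$ votes for $x$.*

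*Proof.* Switching to a member of $W$ makes him the only top scorer, which gives (a). If (b) failed, the liar could become truthful at no loss.

Now let $i$ be a liar with $b_i\ne x$. By (a), $a_i\notin W$. Her return produces the winning set $W\setminus\{b_i\}$, enlarged by $a_i$ if $a_i\in H$. The outcome is then supported on $\{x,a_i\}$ in each of four cases: $|W|=1$; $R$ is regular; $W=\{x,b_i\}$; or $b_i\notin W$ and $a_i\notin H$. Each case contradicts (b), and (c) and (d) follow. ∎

**Arbitrary Tie-breaking.** Our main result makes no assumption on the rule beyond the definition in Section 2.

**Theorem 3.** *For every rule $R$, the problems $(\mathcal T,R)$-ExistNE and $(\mathcal T,R)$-SingleNE are NP-complete. For every deterministic rule $R$, so is $(\mathcal T,R)$-TieNE.*

An averaging argument finds linearly many candidates on which $R$ resolves certain two-way and three-way ties favorably. We build the reduction on these candidates. We then add voters whose preferences exclude unintended equilibria, whatever $R$ does on other sets.

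**Regular Tie-breaking.** For regular rules, the one remaining problem is governed by $\phi$ and $d$.

**Theorem 4.** *Let $R$ be regular. Then $(\mathcal T,R)$-TieNE can be solved in time $\phi(m)+3^{d(m)}$ times a polynomial in the input size. Assuming (H), it is in P if and only if $\phi$ is polynomially bounded and $d(m)=O(\log m)$.*

## 5 Comparison

**Tie-breaking rules.** For $R^L$ we have $\phi(m)=m+1$ and $d(m)=m-1$. For $R^C$ we have $\phi(m)=2^m$ and $d(m)=0$. Theorems 1–3 and Corollary 1 recover the complexity results of [5] for these rules without using (H).

Randomization alone does not cause hardness. Consider the regular rule that chooses uniformly among the $\kappa\ge2$ tied candidates of lowest index, or among all of them if fewer are tied. Its open sets are those of size at most $\kappa$, and $d(m)=0$.

For constant $\kappa$, all three lazy problems and truth-biased TieNE are therefore in P. In particular, "deterministic" cannot be dropped from Theorem 3 unless P = NP. For $\kappa=1+\lceil\log_2m\rceil$, lazy ExistNE is solvable in quasi-polynomial time but, under (H), not in polynomial time.

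**Rules that consult preferences.** The random voter rule of [5] is outside our class, because it uses more information than the tied set. Theorem 3 cannot extend to all such rules unless P = NP.

To see this, elect the tied candidate with the fewest true supporters, using indices to settle equalities. Consider a truth-biased PNE with $W=\{x\}$ and at least two liars. As in Proposition 2, all liars vote for $x$, so $\sigma(x)\le s-2$. After one liar returns, every rival with score at least $s-1$ has at least $s-1$ supporters. So either $x$ or her favorite wins, a contradiction. Thus there is at most one liar, and SingleNE is in P.

**Lazy vs. truth-biased voters.** SingleNE separates the two types under every rule in our class: it is in P for lazy voters and NP-complete for truth-biased ones. Under (H), every regular rule that makes truth-biased TieNE easy also makes all lazy problems easy. The rule $R^L$ shows that the converse fails.

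## 6 Conclusions and Future Work

Our results are collected below. The entries marked $*$ assume (H) for the "only if" direction.

| Setting and rule | SingleNE | ExistNE | TieNE |
|---|---|---|---|
| $\mathcal L$, any | P | depends on $R$ | depends on $R$ |
| $\mathcal L$, regular | P | P iff $\phi=m^{O(1)}$ $*$ | P iff $\phi=m^{O(1)}$ $*$ |
| $\mathcal T$, any | NP-complete | NP-complete | depends on $R$ |
| $\mathcal T$, deterministic | NP-complete | NP-complete | NP-complete |
| $\mathcal T$, regular | NP-complete | NP-complete | P iff $\phi=m^{O(1)}$ and $d=O(\log m)$ $*$ |

We have not classified the rule-dependent entries for irregular rules. It would also be interesting to know whether Theorem 3 holds for rules that see the whole ballot vector but not the preferences.

## Appendix A. Proofs Omitted from Section 3

**Utilities.** All our reductions use one kind of utility function. Since $R$ is computable in polynomial time, there is an integer $B=2^{m^{O(1)}}$ such that all its positive probabilities are at least $1/B$.

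We describe a voter by a ranking and a prefix of it, her *hope set*. Her $j$-th candidate has utility $(B+1)^{2m+2-j}$ if he is in the hope set, and $(B+1)^{m+1}-(B+1)^j$ otherwise. Since $(B+1)/B>1$, the following hold.

- **(U1)** If her best candidate $x$ in the support of $R(X)$ lies in her hope set, she strictly prefers $R(X)$ to every candidate below $x$.
- **(U2)** If the support of $R(X)$ avoids her hope set, every candidate above its worst member is strictly better for her than $R(X)$.

An *optimist* has hope set $C$, and a *pessimist* has hope set $\emptyset$. Unspecified portions of rankings follow the order of indices.

**Proof of Lemma 1.** There are three blocks of voters.

- **Block 1.** For each set $S$ of the system, let $J$ index the parts that meet $S$, and order $J$ cyclically. Take each $j\in J$ and each of the $2^{|J|}$ ways to choose $U_i\in\{P_i\cap S,\ P_i\setminus S\}$ for all $i\in J$. Add a voter who ranks the sets $U_i$ first, in cyclic order starting from $j$, followed by $P_j\setminus U_j$. One voter with $U_i=P_i\cap S$ for all $i$ is the *checker* of $S$ and has hope set $S$. For each $j\notin J$, add $2^{|J|}$ voters who rank $P_j$ first.
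- **Block 2.** For each part $P_j$ and each candidate $y$, add a voter who ranks $P_j$ first, followed by $y$ if $y\notin P_j$.
- **Block 3.** For each part, add $T$ voters who rank that part first. Here $T$ exceeds the total size of Blocks 1 and 2.

All voters except the checkers are optimists.

Let $X$ be an open solution, and let everyone vote for her favorite in $X$. Consider the $2^{|J|}$ voters for a given $S$ and starting point $j\in J$. For $1\le e\le|J|$, exactly $2^{|J|-e}$ of them vote in the $e$-th part counted from $j$, and one more votes in $P_j$. Summing over $j$, the voters created for $S$ give each member of $X$ exactly $2^{|J|}$ votes. The other blocks also split evenly, so $W=X$ and $s\ge2$.

Any deviation by a voter $i$ produces a winning set inside $X\setminus\{b_i\}$. Since $b_i$ is in her hope set, she loses by (U1). This proves the first claim.

For the second claim, take a PNE as in the statement. For distinct $x$ and $y$, some part contains neither. So Block 2 has a voter who prefers $y$ to $x$ but does not support $y$. By Proposition 2(a,c), a truth-biased PNE with $|W|\ge2$ therefore has no sure winner.

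For lazy voters, form 1 of Theorem 1 is impossible because the top choices differ. Form 2 would require $x\to y$ for all $y\neq x$, and hence $R(C)=x$, so it is impossible too.

Thus Proposition 1 applies. By the choice of $T$, all members of $W$ receive equally many groups from Block 3. The member of lowest index receives the group of his own part and of every part that misses $W$. Any other member receives at most one group. Hence each member receives exactly one group, $|W|=k$, and no part misses $W$.

Finally, if $W$ missed a set $S$, its checker would gain by switching to her second favorite in $W$, by (U2) and $k\ge3$. So $W$ is a solution. ∎

**Lemma 3.** *Let $\mathcal F$ be a nonempty family of subsets of an $m$-element set, closed under taking subsets. Let $0<\theta\le1/4$, and give the elements independent nonnegative integer weights $Y_c$ with $\Pr[Y_c\ge\ell]=\theta^\ell$. Let $M$ be the largest total weight of a member of $\mathcal F$. If $L\ge1$ and $\theta^2\ln|\mathcal F|\ge2L$, then $\Pr[M\ge L]\ge m^{-2}$.*

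*Proof.* We first show $\mathbb EM\ge\theta^2\ln|\mathcal F|$ for all such families, by induction on $m$. The case $m=0$ is trivial.

Fix an element $c$. Let $\mathcal F_0$ consist of the members avoiding $c$, and let $\mathcal F_1$ consist of the members containing $c$, with $c$ removed. Their sizes satisfy $N_1\le N_0$. If $N_1=0$ we are done by induction.

Otherwise put $\gamma=\theta^2\ln(N_0/N_1)\ge0$. Conditioning on $Y_c$, Jensen's inequality and the induction hypothesis give
$$\mathbb EM\ge\mathbb E\max\{\theta^2\ln N_0,\ \theta^2\ln N_1+Y_c\}=\theta^2\ln N_0+\mathbb E(Y_c-\gamma)^+ .$$
Since $\theta^2\ln(1/\theta)\le1$,
$$\mathbb E(Y_c-\gamma)^+\ge\Pr[Y_c\ge\lceil\gamma\rceil+1]\ge\theta^{\gamma+2}\ge\theta^2\frac{N_1}{N_0}\ge\theta^2\ln\Big(1+\frac{N_1}{N_0}\Big).$$
This completes the induction.

Next, $\mathbb EY_c^2=\theta(1+\theta)/(1-\theta)^2\le1$, so $\mathbb EM^2\le m^2$. By the Cauchy–Schwarz inequality,
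$$1\le\mathbb EM-L\le\mathbb E[M\,\mathbf 1_{M\ge L}]\le m\sqrt{\Pr[M\ge L]}.\qquad∎$$

**Proof of Lemma 2.** Add unused variables to obtain $2L$ groups of $K$ variables, with the original variables in the first $L$ groups.

Choose uniformly a sequence $(\ell_1,\dots,\ell_k)$ of positive integers with sum in $[L,2L]$. There are fewer than $4^L$ such sequences. Starting from the first group, form consecutive *segments* of $\ell_1,\dots,\ell_k$ groups.

Each candidate $c$ independently draws a length $\ell(c)\in\{1,\dots,L\}$. Each $\ell<L$ has probability $2^{-\ell}$, and $L$ has the remaining probability. He joins a uniformly random part $P_j$ with $\ell_j=\ell(c)$, and draws a uniformly random assignment to the $j$-th segment. If there is no such $j$, he joins $P_1$ with the empty assignment.

The set for a clause consists of the candidates whose assignment makes one of its literals true. The segments are disjoint, so any solution yields a satisfying assignment.

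Now fix a satisfying assignment $\chi$. A candidate of length $\ell$ agrees with $\chi$ with probability $2^{-K\ell}$, whichever segment he receives. We may therefore run the experiment in a different order. First draw the lengths, and toss a coin for each candidate to decide whether he will agree with $\chi$. Then draw the sequence and the parts, and finally the assignments.

Let $Z_c=\ell(c)$ if the coin of $c$ says that he agrees, and $Z_c=0$ otherwise. With $\theta=2^{-K-1}$, we have $\Pr[Z_c\ge\ell]\ge\theta^\ell$ for $\ell\le L$. So $Z_c$ stochastically dominates $\min(Y_c,L)$. Truncating the weights at $L$ does not affect whether a set has weight at least $L$. By Lemma 3, with probability at least $m^{-2}$ some open set $X$ has $\sum_{c\in X}Z_c\ge L$.

Take such an $X$ minimal under inclusion. Then all its weights are positive, $|X|\le L$, and the weights sum to less than $2L$. With probability at least $4^{-L}$, the chosen sequence is the list of these weights.

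In that case, let $k_\ell$ count the members of $X$ of length $\ell$. The members of $X$ join distinct parts with probability $\prod_\ell k_\ell!/k_\ell^{k_\ell}\ge e^{-L}$. They then cover all original variables and agree with $\chi$, so $X$ is a solution. Since $4e<16$, the bound follows. ∎

**Proof of Theorem 2.** It remains to prove the lower bound. Suppose that $\phi$ is not polynomially bounded, and that one of $(\mathcal L,R)$-ExistNE, $(\mathcal L,R)$-TieNE and $(\mathcal T,R)$-TieNE is in P. We include the third problem for use in Theorem 4.

Fix $K$. Given $\Phi$, put $L=\lceil r/K\rceil$. For each $2\le m\le2^L$, sample $2^{4L}m^2$ systems by Lemma 2. Discard those with an empty part or an empty set, and solve those with at most two parts by exhaustive search. To the others apply Lemma 1 and the assumed algorithm, trying all targets in the case of TieNE. Accept if any answer is positive.

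Unsatisfiable formulas are always rejected. The running time is $O((2^L|\Phi|)^c)$ for a constant $c$ independent of $K$. Given $\delta>0$, choose $K\ge c/\delta$. The time is then $2^{\delta r}|\Phi|^{O(1)}$.

Infinitely many $m$ satisfy $\ln\phi(m)\ge2^{2K+3}\lceil\log_2m\rceil$. For each of them, every satisfiable formula with $r=K\lceil\log_2m\rceil$ variables is accepted with probability at least $1-1/e$. This contradicts (H). ∎

## Appendix B. Proofs Omitted from Section 4

We use Maximum $k$-Subset Intersection in complemented form. An instance of **Dense Subfamily** consists of a set $V$, a list $A_1,\dots,A_f$ of its subsets, and integers $q$ and $k$. It asks whether some $Q\subseteq V$ with $|Q|=q$ contains at least $k$ sets from the list. We require $|V|\ge8$, $1\le q<|V|$ and $6\le k\le f/2$.

**Lemma 4.** *CNF satisfiability with $r\ge4$ variables reduces in polynomial time to Dense Subfamily with $|V|=2r$.*

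*Proof.* We may assume that no clause repeats a variable. Let $V$ be the set of literals and let $q=r$. For each clause $\lambda_1\vee\dots\vee\lambda_j$, list the sets $\{\bar\lambda_1,\dots,\bar\lambda_{i-1},\lambda_i\}$ for $1\le i\le j$. Let $\mu$ be one more than the number of sets listed so far, and add $\mu$ copies of every non-complementary pair of literals. Let $k$ be $\mu\binom r2$ plus the number of clauses. Add copies of $V$ until $f\ge2k$.

If $Q$ has a complementary pair, it contains fewer than $\mu\binom r2$ listed sets. Otherwise $Q$ is an assignment. It then contains $\mu\binom r2$ of the added pairs, exactly one set for each satisfied clause, and no other listed set. ∎

**Frames.** A *frame* identifies $V$ with a set of candidates and selects further distinct candidates as follows.

- **Type I** uses $w,h,z,z'$. We require $p(h,wh)>0$, $p(z',zz')>0$, and $p(c,whc)>0$ for all $c\in V\cup\{z,z'\}$.
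- **Type II** uses $w,h,z$ with $w\to h$. For all $v\in V$ we require $p(v,whv)=0$ and $p(v,hv)>0$. Moreover, $z$ must *qualify* for $(w,h)$: either $R(whz)=z$, or both $R(whz)=w$ and $p(z,hz)>0$.

**Lemma 5.** *Every rule has a type I frame for $m=3|V|+8$. Every deterministic rule has a type II frame for $m=4|V|+15$. Both can be found in polynomial time.*

*Proof.* Every triple has a member who wins it with positive probability. So for some pair there are at least $\binom m3/\binom m2=|V|+2$ other candidates who can each win the triple they form with that pair. Name the pair $w,h$ so that $p(h,wh)>0$. Name two of those candidates $z,z'$ so that $p(z',zz')>0$, and choose $V$ from the rest.

Now let $R$ be deterministic, so that $\to$ is a tournament. Call an arc $w\to h$ *poor* if no candidate qualifies for $(w,h)$. Suppose $w\to h$, $w\to h'$ and $h'\to h$. If $R(whh')=h$, then $h$ qualifies for $(w,h')$. Otherwise $h'$ qualifies for $(w,h)$. Thus at most one poor arc leaves each candidate.

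By convexity, there are at least $m(m-1)(m-3)/8$ unordered pairs of arcs with a common head $h$. In each pair, name the tails $w$ and $v$ so that $R(whv)\ne v$. Fewer than $m(m-1)$ of the resulting triples $(w,h,v)$ have a poor arc $w\to h$. Dividing the rest among the $\binom m2$ arcs, some arc that is not poor has at least $(m-3)/4-2=|V|+1$ choices of $v$. Choose a qualifying $z$, and take $V$ from the choices other than $z$.

Both searches inspect only pairs and triples. ∎

**Lemma 6.** *Given an instance of Dense Subfamily and a frame with $m\ge13$, one can construct in polynomial time a truth-biased election with the following properties.*

- *For type I, a yes-instance gives a PNE with $W=\{w\}$, and a no-instance gives no PNE.*
- *For type II, a yes-instance gives a PNE with $W=\{w,h\}$, and a no-instance gives no PNE with $|W|\ge2$.*

*Proof.* Put $\Delta=f+2k+q$, $T=2m\Delta$ and $t=5T+\Delta$. The numbers of supporters are as follows. All lie in $[5T,\,5T+2\Delta)$, so $n<5Tm+T$.

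| Candidate | Supporters |
|---|---|
| $z$ | $t+k-2$ |
| $z'$ (type I only) | $t+k-3$ |
| $h$ | $t$ |
| each $v\in V$ | $t-1$ |
| each candidate outside the frame | $t-2$ |
| $w$, type I | $t+2-2k-q$ |
| $w$, type II | $t-k-q$ |

List $C\setminus\{w,h\}$ as $x_1,\dots,x_{m-2}$, and define
$$\pi:\ w\succ h\succ x_1\succ\dots\succ x_{m-2},\qquad \pi':\ x_{m-2}\succ\dots\succ x_1\succ w\succ h.$$
A *forward* supporter of $c$ has the ranking $\pi$ with $c$ moved to the top. A *backward* supporter uses $\pi'$ in the same way.

- All supporters of $h$ are forward.
- For each $A_i$ there is a *set voter* with ranking $z\succ A_i\succ w\succ h\succ\cdots$. The other supporters of $z$ are backward.
- Every other candidate has $2T$ backward supporters, and the rest of his supporters are forward.

All voters are optimists. Only the supporters of $h$ prefer $h$ to $w$.

*Yes-instances.* Let $Q$ be a witness. Let the following voters vote for $w$: exactly $k$ set voters with $A_i\subseteq Q$, one forward supporter of each $v\in Q$, and, for type I, $k-1$ forward supporters of $z'$. Everyone else is truthful.

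Then $w$ has score $t+1$ for type I and $t$ for type II. Candidate $h$ has score $t$, the members of $V\setminus Q$ have $t-1$, and all others have $t-2$.

Every candidate whom a liar prefers to $w$ has score $t-2$, so she cannot bring him into the winning set. Her return produces $R(wh)$ for type I and $h$ for type II. Both are strictly worse than $w$.

Truthful supporters of $w$ cannot gain. For type I, another truthful voter can change the outcome only by switching to $h$, which harms her. For type II, a deviating supporter of $h$ removes $h$ from the winning set, and her second choice already wins. Any other truthful voter can obtain only a lottery on $\{w,h\}$, because $p(v,whv)=0$. So we have a PNE.

*Two properties of the election.* For the converse we need the following.

**(P1)** If $x\ne y$ and $(y,x)\ne(h,w)$, at least $2T(m-2)$ voters prefer $y$ to $x$. This number exceeds both $n/3$ and $3\max_c\sigma(c)$.

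Indeed, $y$ precedes $x$ in $\pi$ or in $\pi'$. Each of these orders is used by at least $2T$ supporters of all candidates but one, and only the supporters of $x$ reverse the comparison. The inequalities follow from $m\ge13$.

**(P2)** If $|X|\ge2$ and everyone votes for her favorite in $X$, the members of $X$ do not all have equal scores.

For $X=C$ this follows from the table. For $|X|=2$, the member earlier in $\pi$ receives at least $3T(m-2)>n/2$ votes. Otherwise take $c\notin X$. At least $3T$ of his supporters share one ranking, so some member of $X$ receives at least $8T$ votes. A member who comes first in $X$ under neither $\pi$ nor $\pi'$ receives at most $5T+2\Delta+f<8T$ votes.

*Equilibria with $|W|\ge2$.* By Proposition 1 and (P2), there is a sure winner $x$.

If $|W|\ge3$, then $s\le n/3$, and some $y\in W\setminus\{x\}$ has $(y,x)\ne(h,w)$. This contradicts (P1) and Proposition 2(a). So $W=\{x,y\}$, and $s=\sigma(y)$ by Proposition 2(a,d). Now (P1) forces $x=w$, $y=h$ and $s=t$. Since $w\to h$, the frame has type II.

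We claim that $z\notin H$. Suppose otherwise, and consider the two ways in which $z$ can qualify.

- Let $R(whz)=z$. By (P1), some voter prefers $z$ to $w$ and votes for none of $w,h,z$. She gains by switching to $z$.
- Let $R(whz)=w$ and $p(z,hz)>0$. Some supporter of $z$ lies, and she does not vote for $h$. If she votes for $w$, her return produces $R(hz)$, which she prefers to $w$ by (U1). Otherwise her return leaves $w$ the sure winner, contrary to Proposition 2(b).

Hence $z$ has score at most $t-2$. At least $k$ of his supporters lie, and they all vote for $w$ by Proposition 2(d).

Let $Q$ be the set of $v\in V$ that at least one of these voters prefers to $w$. No $v\in Q$ lies in $H$, since that voter would gain by producing $R(hv)$. So each $v\in Q$ has a lying supporter, who also votes for $w$. Exactly $k+q$ liars vote for $w$, and thus $|Q|\le q$.

Backward supporters of $z$ prefer all of $V$ to $w$, and $q<|V|$. So the lying supporters of $z$ are set voters, and $Q$ contains their sets. Enlarging $Q$ to size $q$ shows that we have a yes-instance.

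*Equilibria with $W=\{x\}$, for type I.* All liars vote for $x$, so there are $s-\sigma(x)$ of them. We make two observations.

1. Nobody who votes for $x$ prefers a member of $H$ to $x$, since she could elect him. In particular, members of $H$ have no lying supporters, and $\sigma(y)=s-1$ for all $y\in H$.
2. If $y\in H\setminus\{h\}$, then $x\to y$. Indeed, by (P1) some voter prefers $y$ to $x$ and does not vote for $y$. By switching she obtains $y$ or $R(xy)$.

The truthful ballot vector has $x=z$ and $z'\in H$, and so violates the second observation. Hence there is a liar, and $H\ne\emptyset$ by Proposition 2(b).

Suppose $s\ge t+2$. Then $H=\{y\}$ with $y\in\{z,z'\}$, and $x\to y$. By Proposition 2(b), the favorite of each liar must join the tie when she returns. That candidate therefore has score $s-2$ and at least $s-1$ supporters. This is possible only if $y=z'$, $s=\sigma(z)$, and there are exactly two liars, both supporting $z$. But then $\sigma(x)=t+k-4$. Since $k\ge6$, no candidate has this number of supporters.

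So $s\le t+1$. Both $z$ and $z'$ now have lying supporters and lie outside $W\cup H$. Counting the liars who support $z$ gives $s-\sigma(x)\ge t+k-s$. Hence $\sigma(x)\le t+2-k\le t-4$, which forces $x=w$. The number of liars is therefore at most $2k-1+q$.

Suppose that a liar prefers some $c\in V\cup\{z,z'\}$ to $w$. By the first observation, $c$ has score at most $s-2\le t-1$. If his score is $t-1$, then $s=t+1$ and $H=\{h\}$. She can then produce $R(whc)$, which she prefers to $w$ by (U1). So his score is at most $t-2$.

Consequently at least $k$ liars support $z$, at least $k-1$ support $z'$, and at least one supports each $v\in V$ that some liar prefers to $w$. There are thus at most $q$ such $v$. As before, the lying supporters of $z$ are set voters, and we have a yes-instance. ∎

**Proof of Theorem 3.** Combine Lemmas 4, 5 and 6, with $w$ as the target. ∎

**Lemma 7.** *Let $R$ be regular. Given an instance of Dense Subfamily and $m$ with $d(m)\ge2|V|+2$, one can construct an equivalent instance of $(\mathcal T,R)$-TieNE in time polynomial in $m$ and the instance size.*

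*Proof.* Choose $w$ with $|E(w)|=d(m)$, make him the target, and put $Y=D(w)$. Note that $Y\ne\emptyset$ and $m\ge13$.

Suppose $|Y|\ge|V|+2$. By (R4), some $h\in Y$ has no arc to another member of $Y$. Every $c\in Y\setminus\{h\}$ then has $R(whc)=w$ and $p(c,hc)>0$. This gives a type II frame, and Lemma 6 applies.

Otherwise choose $V$ and one more candidate $z$ inside $E(w)\setminus Y$. Put $\rho=q+1$ and $t=\rho(f-k)+q$. Each member of $Y$ has $t$ supporters, each $v\in V$ has $t-1$, and $z$ has $t-1+\rho(f-k)\ge\rho f$. Nobody else has any.

For each $A_i$, the supporters of $z$ include $\rho$ set voters with ranking $z\succ A_i\succ w\succ\cdots$. All other voters rank $w$ second. Everyone is a pessimist.

*Yes-instances.* Let $Q$ be a witness. Choose $f-k$ listed sets, including all those not contained in $Q$. Let their set voters vote for $w$, together with one supporter of each $v\in Q$. Everyone else is truthful. Then $W=Y\cup\{w\}$, $s=t$, and $w$ is the sure winner.

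A deviation by a liar produces a winning set that either lies inside $Y$ or equals $Y\cup\{c\}$ with $c\in V\cup\{z\}$. Since $c\in E(w)$, (R2) shows that some member of $Y$ wins with positive probability in both cases. She loses by (U2).

After a truthful voter deviates, her top candidate is outside the winning set. Any other candidate whom she prefers to $w$ lies in $Q$ and cannot reach score $t$. So we have a PNE.

*The converse.* Take a PNE with $w\in W$ and $|W|\ge2$, and suppose it has no sure winner. By Proposition 1 and (U2), $|W|=2$, since otherwise every voter would switch to her second favorite in $W$. However, fewer than $3t$ voters prefer any given candidate to $w$, while $n\ge9(t-1)+t\ge6t$. So the two scores cannot be equal.

Hence there is a sure winner. All votes for $w$ are lies, so this winner is $w$, by Proposition 2(c). By (R2) and Proposition 2, we have $W\subseteq Y\cup\{w\}$ and $s=t$, and there are exactly $t$ liars.

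At least $\rho(f-k)$ liars support $z$. So the set $Q$ of those $v\in V$ with a lying supporter has at most $q$ members, and $V\setminus Q\subseteq H$. If $A_i\not\subseteq Q$, all its set voters lie: a truthful one would gain by switching to a member of $A_i\setminus Q$, by (R3). Since $t<\rho(f-k+1)$, at most $f-k$ listed sets are not contained in $Q$. ∎

**Proof of Theorem 4.** *The algorithm.* By Proposition 1, equilibria without a sure winner can be found by listing the open sets.

For the other equilibria, guess the sure winner $w$, the top score $s$, the winning set $W$, and $H_0=H\cap E(w)$. We require $w\in W\subseteq D(w)\cup\{w\}$ and $|W|\ge2$, and $W$ must contain the target. There are at most $mn\,3^{d(m)}$ guesses.

Call a candidate outside $E(w)\cup\{w\}$ an *outsider*. He is *safe* if he has exactly $s-1$ supporters and nobody else prefers him to $w$. We claim that $\mathbf b$ is a PNE matching the guess if and only if both of the following hold.

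1. Members of $W$ have score $s$, members of $H_0$ have score $s-1$, safe outsiders have score at most $s-1$, and all other candidates have score at most $s-2$.
2. Every voter $i$ has $b_i\in\{a_i,w\}$ and has no profitable switch to a member of $W\cup H_0$.

Let $c\in H$ be an outsider, so that $D(w)\subseteq D(c)$. A switch from $w$ to $c$ elects $c$, by (R2). Any other switch to $c$ gives a lottery on $\{w,c\}$ in which $c$ has positive probability, by (R3). In a PNE, therefore, everyone who prefers $c$ to $w$ votes for $c$. No liar votes for $c$, so he is safe. Together with Proposition 2(c), this proves necessity.

For sufficiency, we check the remaining switches. If a safe outsider lies in $H$, all his supporters already vote for him, so anyone who switches to him loses. A switch to a candidate outside $W\cup H$ produces the winning set $W\setminus\{b_i\}$. If $b_i\ne w$, the voter was truthful and the outcome is unchanged. If $b_i=w$, condition 2 implies that she prefers $w$ to every other member of $W$, so she loses.

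Given condition 1, whether a ballot satisfies condition 2 depends only on the voter and the guess. We must therefore assign each voter one of her admissible ballots, subject to lower and upper bounds on the scores. This is a network flow problem, and the stated running time follows.

*The lower bound.* Suppose the problem is in P and (H) holds. The proof of Theorem 2 shows that $\phi$ is polynomially bounded.

Suppose that $d(m)$ is not $O(\log m)$, and fix $K$. Given a formula with $r\ge4$ variables, search for $m\le2^{\lceil r/K\rceil}$ with $d(m)\ge4r+2$. If one exists, decide the formula using Lemmas 4 and 7. Otherwise reject. The search succeeds for infinitely many $r$. The running time is $2^{O(r/K)}|\Phi|^{O(1)}$, with constants independent of $K$. For large $K$ this contradicts (H). ∎
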